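\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{The nearest consistent system without the rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
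\maketitle

\begin{abstract}
Ruatta, Sciabica and Szanto extended the Karmarkar--Lakshman formula to $N$ equations in $n<N$ unknowns. Their formula measures the distance to the systems having $k$ common roots at which certain Vandermonde matrices have full rank. We determine when this rank condition can be removed. For polynomials of degree $d\ge2$ in $n\ge2$ variables, the formula gives the distance to all systems with $k$ distinct roots, for every input, if and only if $k\le d+\lceil (n-1)(d-1)/(N-n+1)\rceil$. Sufficiency extends to analytic input, and we also treat unequal degrees. For the distance to systems with finitely many roots we give a necessary and sufficient condition for all $k\le d^2/4$. In that range the threshold is $2(n-1)d^2/N+O(d)$.

\medskip
\noindent{\bf Keywords:} Overdetermined systems, nearest consistent system, Vandermonde matrix, Cayley--Bacharach property
\end{abstract}

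\section{Introduction}

A system with more equations than unknowns usually loses its solutions when its coefficients are measured or rounded. If the exact system is known to have $k$ solutions, it is natural to look for the smallest correction of the data that restores them. Ruatta, Sciabica and Szanto \cite{RSS} posed this question in the following form.

\begin{problem}\label{P1}
Let $f=(f_1,\dots,f_N)$ be analytic on $\C^n$, with $N>n$, and let $\cP$ be a finite dimensional space of perturbations. Minimize $\|p\|$ over those $p\in\cP$ for which $f-p$ has at least $k$ distinct roots.
\end{problem}

Their main theorem \cite[Theorem 3.7]{RSS} eliminates $p$ and leaves the function
\begin{equation}\label{Phi}
\Phi(\bz)=\sum_{i=1}^N \mathbf f_i(\bz)^*\big(V_i(\bz)V_i(\bz)^*\big)^{-1}\mathbf f_i(\bz)
\end{equation}
of the roots $\bz=(z_1,\dots,z_k)$. Here $V_i$ is a generalized Vandermonde matrix and $\mathbf f_i$ lists the values of $f_i$. The theorem says that the minimum of $\Phi$, if it exists, is the squared distance from $f$ to the systems with $k$ roots \emph{at which every $V_i$ has rank $k$}.

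For perturbations of degree $d$ the rank condition is automatic when $k\le d+1$. For larger $k$ it can change the answer. Take $f=(y,xy,y^2)$ and $k=4$, and allow all coefficients of degree at most $2$ to vary. Three conics through four points satisfying the rank condition are linearly dependent. The coefficient vectors of $f$ are orthonormal, so $\Phi\ge1$ everywhere. Yet $f$ itself has infinitely many roots.

Our first result locates the exact point where $\Phi$ ceases to solve Problem \ref{P1}. For polynomials of degree $d\ge2$ in $n\ge2$ variables, $\inf\Phi$ is the true squared distance for every input if and only if
\begin{equation}\label{k0}
k\le k_0:=d+\left\lceil\frac{(n-1)(d-1)}{N-n+1}\right\rceil
\end{equation}
(see Corollary \ref{equal}). For $N=n+1$ this is about $(n+1)d/2$. Beyond $k_0$ the formula overestimates the distance by an arbitrarily large factor on open sets of inputs. Theorem \ref{main1} covers analytic input and unequal degrees.

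The failure beyond $k_0$ is caused by systems vanishing on a line. One often expects finitely many solutions, so we also consider the following question.

\begin{problem}\label{P2}
Let $f$ consist of $N>n$ polynomials of degree at most $d$. Find the nearest such system that has at least $k$ distinct roots in $\C^n$ and only finitely many roots in $\PP^n$.
\end{problem}

Our second result decides, for all $N>n\ge2$ and all $k\le d^2/4$, whether $\Phi$ gives the distance in Problem \ref{P2} for every input (see Theorem \ref{main2}). In this range it does so if $k\le 2(n-1)d^2/N$, and it does not if $k\ge2(n-1)d^2/N+4d$. The obstruction now comes from complete intersections in a plane. As a consequence we obtain a corrected formula for Problem \ref{P1} that allows a number of roots quadratic in $d$ (see Corollary \ref{corrected}).

Finally, within both ranges, the minimum exists and yields the unique nearest system for almost every polynomial input (see Corollary \ref{exist}). We do not settle Problem \ref{P2} for $k>d^2/4$. For unequal degrees our criterion for Problem \ref{P1} is complete only when $k\le n(\min_i d_i-1)+2$.

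\subsection{Related work}

The univariate form of (\ref{Phi}) is due to Karmarkar and Lakshman \cite{KL}. Usevich and Markovsky \cite{UM} study the univariate problem by variable projection, and \cite{NP} surveys recent numerical methods. Roots with prescribed multiplicities are treated by Pope and Szanto \cite{PS} and, in one variable, by Li and Zhi \cite{LZ}. Qi, Micha{\l}ek and Lim \cite{QML} show that complex best approximations exist for general input. This takes care of the existence hypothesis of \cite{RSS} for general polynomial data, but not of the rank condition. We know of no earlier result that removes the rank condition where it is not automatic.

On the geometric side, Tseng \cite{Ts} studies when systems containing a line form the largest family of systems containing a curve. We need to know something different, namely whether they are limits of systems with $k$ independent roots. Our count of splitting types is the classical one for Quot schemes on $\PP^1$ (compare \cite{St}). Results placing Cayley--Bacharach sets on curves of low degree appear in \cite{LP,Pi,Ba}, and Levinson and Ullery \cite{LU} ask for the dimension of the family of such sets. We obtain our curves from the theorem of Bigatti, Geramita and Migliore \cite{BGM}, estimate their Hilbert functions by Castelnuovo's method of hyperplane sections, and count them using \cite{EH}.

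\subsection{Notations}

Throughout, $N>n\ge2$ and $t_+=\max(t,0)$. The polynomials of degree at most $d$ in $n$ variables form the space $\C[\bx]_d$. In one variable we write $\C[x]_d$, with $\C[x]_{-1}=0$.

For $1\le i\le N$ let $B_i$ be a finite, linearly independent set of analytic functions on $\C^n$. We give $\cP=\bigoplus_i{\rm span}(B_i)$ the $2$-norm of the coefficients. Let $U$ be the set of $k$-tuples of distinct points of $\C^n$. For $\bz\in U$ put
\[
V_i(\bz)=\big(b(z_j)\big)_{1\le j\le k,\ b\in B_i},\qquad \mathbf f_i(\bz)=\big(f_i(z_j)\big)_{1\le j\le k}.
\]
Let $\cR\subseteq U$ be the set where all $V_i$ have rank $k$. We write $\Sigma_k$ for the systems in $f+\cP$ that vanish on a tuple of $U$, and $\Omega_k$ for those that vanish on a tuple of $\cR$. For $\bz\in\cR$ the least norm solution of $V_ip_i=\mathbf f_i$ is $V_i^*(V_iV_i^*)^{-1}\mathbf f_i$. This gives the identity of \cite{RSS},
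\begin{equation}\label{old}
\inf_{\cR}\Phi=\dist(f,\Omega_k)^2,
\end{equation}
where $\inf\emptyset=\infty$.

In the \emph{full polynomial setting}, $B_i$ is any basis of $\C[\bx]_{d_i}$ and $f\in\cP$. Roots in $\PP^n$ then refer to the homogenizations of degrees $d_i$. In this setting $\Omega_k$ and $\Sigma_k$ do not depend on $f$. They are constructible, so their Euclidean and Zariski closures agree.

\section{General case}

In this section we compare the closures of $\Omega_k$ and $\Sigma_k$. We first reduce the comparison to a dimension count, which we carry out with vector bundles on $\PP^1$. We then show that systems vanishing on a line make the count sharp. We fix degrees $1\le d_1\le\dots\le d_N$ and assume $k\ge3$, since linear polynomials already interpolate at any two points.

\subsection{Incidence variety}

Put
\[
\cI=\{(g,\bz)\in(f+\cP)\times U:\ g(z_1)=\dots=g(z_k)=0\},\qquad \Delta=\dim\cP-(N-n)k .
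\]

\begin{lemma}\label{inc}
\begin{enumerate}
\item Let $S\subseteq U$ be constructible, and suppose that $\sum_i(k-\rank V_i)\le D$ on $S$. Then the part of $\cI$ over $S$ has dimension at most $\Delta+D-\codim S$.
\item Let $O$ be open in $\cI$, and suppose that the part of $O$ over $U\setminus\cR$ has dimension less than $\Delta$. Then $g\in\overline{\Omega_k}$ for all $(g,\bz)\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The fibre over a point of $S$ is empty or an affine space of dimension at most $\dim\cP-Nk+D$. The base has dimension $nk-\codim S$.

(ii) The set $\cI$ is defined by $Nk$ holomorphic equations in a manifold of dimension $\dim\cP+nk$. So it has dimension at least $\Delta$ at each of its points. Hence every neighborhood of a point of $O$ contains a point of $\cI$ lying over $\cR$.
\end{proof}

\subsection{Rank of the Vandermonde matrix}

Write the variables as $(x,y)\in\C\times\C^{n-1}$. Let $U'\subset U$ consist of the tuples of points $z_j=(x_j,y_j)$ with distinct $x_j$. We shall use only the polynomials that are affine in $y$,
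\[
\alpha(x)+\beta(x)\cdot y,\qquad \alpha\in\C[x]_d,\quad \beta\in(\C[x]_{d-1})^{n-1}.
\]
They are the global sections of $G(d)$, where $G=\cO\oplus\cO(-1)^{n-1}$ on $\PP^1$.

\begin{definition}
For $\bz\in U'$ let $E_\bz$ be the kernel of the surjection of sheaves
\[
G\longrightarrow\bigoplus_{j=1}^k\C_{x_j},\qquad(\alpha,\beta)\longmapsto\big(\alpha(x_j)+\beta(x_j)\cdot y_j\big)_j .
\]
By Grothendieck's splitting theorem, $E_\bz\cong\bigoplus_{l=1}^n\cO(-\tau_l)$ with $\tau_1\le\dots\le\tau_n$. We call $\tau$ the {\bf type} of $\bz$, and write $S_\tau$ for the set of tuples of type $\tau$.
\end{definition}

Comparing degrees gives $\sum_l\tau_l=k+n-1$. The only global sections of $G$ are the constants, so $H^0(E_\bz)=0$. Thus every $\tau_l\ge1$, and therefore every $\tau_l\le k$.

\begin{proposition}\label{types}
Suppose that $\C[\bx]_{d_i}\subseteq{\rm span}(B_i)$. Then on $S_\tau$ we have
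\[
k-\rank V_i\le\sum_l(\tau_l-d_i-1)_+ .
\]
Moreover, $S_\tau$ is constructible and $\codim S_\tau\ge\sum_{l,l'}(\tau_l-\tau_{l'}-1)_+$.
\end{proposition}

\begin{proof}
Since $H^1(G(d_i))=0$, the evaluation map $H^0(G(d_i))\to\C^k$ has cokernel $H^1(E_\bz(d_i))$. This has dimension $\sum_l(\tau_l-d_i-1)_+$, which proves the first claim.

Let $E=\bigoplus_l\cO(-\tau_l)$. Let $\Gamma$ be the locally closed set of pairs $(\bz,\varphi)\in U'\times\Hom(E,G)$ such that $\varphi$ is injective and $\varphi(E)\subseteq E_\bz$. As $\deg E=\deg E_\bz$, such a $\varphi$ has image $E_\bz$. So $\Gamma$ projects onto $S_\tau$ with fibres isomorphic to $\Aut(E)$.

The subsheaf $E_\bz$ determines $\bz$ up to order. Indeed, the $x_j$ form the support of $G/E_\bz$, and the image of $E_\bz$ in the fibre of $G$ at $x_j$ is the hyperplane $\alpha+\beta\cdot y_j=0$. Hence $\Gamma\to\Hom(E,G)$ has finite fibres, and $\dim S_\tau\le\dim\Hom(E,G)-\dim\Aut(E)$. Finally,
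\begin{align*}
\dim\Hom(E,G)&=\sum_l(n\tau_l+1)=nk+n^2,\\
\dim\Aut(E)&=\sum_{l,l'}(\tau_l-\tau_{l'}+1)_+=n^2+\sum_{l,l'}(\tau_l-\tau_{l'}-1)_+ .\qedhere
\end{align*}
\end{proof}

The next proposition introduces the inequality that governs Problem \ref{P1}. Its left side is the total loss of rank at $k$ collinear points in the full polynomial setting. Its right side is the codimension of the collinear tuples.

\begin{proposition}\label{dense}
Suppose that $\C[\bx]_{d_i}\subseteq{\rm span}(B_i)$ for all $i$, that $k\le n(d_1-1)+2$, and that
\begin{equation}\label{L}
\sum_{i=1}^N(k-d_i-1)_+<(n-1)(k-2).
\end{equation}
Then $\Sigma_k\subseteq\overline{\Omega_k}$ for every analytic $f$.
\end{proposition}

\begin{proof}
Let $(g,\bz)\in\cI$. A linear change of variables preserves the hypotheses, so we may assume $\bz\in U'$. The function
\[
\theta(t)=nt-k-2(n-1)-\sum_i(t-d_i-1)_+
\]
is concave. Our two inequalities say that $\theta(d_1+1)\ge0$ and $\theta(k)>0$. Thus $\theta(t)>0$ for $d_1+1<t\le k$.

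Let $\tau$ be a type with $S_\tau\not\subseteq\cR$. By Proposition \ref{types}, some $\tau_l$ exceeds $d_1+1$. For every such $l$,
\[
\sum_{l'}(\tau_l-\tau_{l'}-1)_+\ge\sum_{l'\ne l}(\tau_l-\tau_{l'}-1)=n\tau_l-k-2(n-1)>\sum_i(\tau_l-d_i-1)_+ .
\]
For the other indices $l$ the last sum is zero. Adding over $l$ gives
\[
\codim S_\tau>\sum_{i,l}(\tau_l-d_i-1)_+ .
\]
By Proposition \ref{types} and Lemma \ref{inc}(i), the part of $\cI$ over $S_\tau$ has dimension less than $\Delta$. There are finitely many types, so Lemma \ref{inc}(ii) applies to the part of $\cI$ over $U'$.
\end{proof}

\subsection{Systems vanishing on a line}

In this subsection we work in the full polynomial setting and assume that (\ref{L}) fails. Put $w=k-2$ and $\ell_i=(k-d_i-1)_+$, so that
\[
0\le\ell_i\le w,\qquad \sum_i\ell_i\ge(n-1)w .
\]
Let $g\in\cP$ vanish on the line $L=\{y=0\}$. The gradient $b_i(x)=\nabla_yg_i(x,0)$ can be any element of $(\C[x]_{d_i-1})^{n-1}$. Define
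\[
\mu_g:\ \bigoplus_i\C[x]_{\ell_i-1}\longrightarrow(\C[x]_{w-1})^{n-1},\qquad(q_i)\longmapsto\sum_iq_ib_i .
\]

\begin{lemma}\label{onto}
For a general $g$ vanishing on $L$, the map $\mu_g$ is onto, and the roots of $g$ in $\PP^n$ are exactly the points of the projective line $\overline L$.
\end{lemma}

\begin{proof}
A point outside $\overline L$ imposes $N>n$ independent conditions on $g$. This proves the second claim. Surjectivity is a Zariski open condition, so for the first claim one example suffices.

Let $\be_1,\dots,\be_{n-1}$ be the standard basis of $\C^{n-1}$, and put $\be_l=0$ for $l\ge n$. If $\ell_i=0$, take $b_i=0$. Otherwise write $\ell_1+\dots+\ell_{i-1}=(l-1)w+t$ with $0\le t<w$, and take
\[
b_i=\begin{cases}x^t\be_l&\text{if }t+\ell_i\le w,\\ x^{w-\ell_i}\be_l+\be_{l+1}&\text{if }t+\ell_i>w.\end{cases}
\]
In both cases $\deg b_i\le w-\ell_i=d_i-1$. For each $l\le n-1$ the second case occurs at most once. Let $t_l$ be its value of $t$, and put $t_l=w$ if it does not occur.

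We show by ascending induction on $l$ that the image of $\mu_g$ contains $x^u\be_l$ for $u<t_l$. If $b_i$ is of the second kind for $l-1$, then
\[
x^ub_i=x^{w-\ell_i+u}\be_{l-1}+x^u\be_l,
\]
and the induction hypothesis gives $x^u\be_l$ for $u<t_{l-1}+\ell_i-w$. The vectors of the first kind for $l$ give all remaining $u<t_l$.

Next we show by descending induction on $l$ that the image contains $\C[x]_{w-1}\be_l$. If $t_l<w$, the vector $b_i$ of the second kind for $l$ gives $x^u\be_l$ for $w-\ell_i\le u<w$, modulo $\C[x]_{w-1}\be_{l+1}$. Since $w-\ell_i<t_l$, this completes the proof.
\end{proof}

\begin{proposition}\label{line}
Let $g$ be as in Lemma \ref{onto}. Any $k$ distinct roots of a system close enough to $g$ are collinear. In particular $g\in\Sigma_k\setminus\overline{\Omega_k}$.
\end{proposition}

\begin{proof}
Suppose that $g^\nu\to g$ and that each $g^\nu$ has $k$ distinct roots which are not collinear. After passing to a subsequence, these roots converge in $\PP^n$ to points of $\overline L$, possibly with repetitions. A linear substitution in $x$ and the homogenizing variable makes all the limits finite. It keeps $\mu_g$ onto, because $\mu_g$ is multiplication of binary forms. Denote the roots by $(x_j^\nu,y_j^\nu)$.

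Since $\mu_g$ is onto, the vectors $b_i(\xi)$ span $\C^{n-1}$ for every $\xi\in\C$. Apply the implicit function theorem, with the coefficients as parameters, to $n-1$ suitable equations at each limit point. For large $\nu$ the roots then lie on a graph $y=\phi^\nu(x)$. Here $\phi^\nu$ is holomorphic on fixed disjoint closed discs around the limits of the $x_j^\nu$, and $\phi^\nu\to0$ uniformly. In particular $x_1^\nu,\dots,x_k^\nu$ are distinct.

Let $\omega^\nu=\prod_j(x-x_j^\nu)$ and $\omega=\lim\omega^\nu$. Let $\eta^\nu\in(\C[x]_{k-1})^{n-1}$ satisfy $\eta^\nu(x_j^\nu)=y_j^\nu$. Hermite's formula on the boundaries of the discs gives
\[
\eta^\nu(x)=\frac1{2\pi\sqrt{-1}}\oint\frac{\omega^\nu(t)-\omega^\nu(x)}{(t-x)\,\omega^\nu(t)}\,\phi^\nu(t)\,dt\longrightarrow0 .
\]
Subtract from $y$ the terms of $\eta^\nu$ of degree at most one. This affine change tends to the identity, so we may assume that $x^2$ divides $\eta^\nu$. The roots are not collinear, so $\eta^\nu\ne0$. Along a subsequence, $\eta^\nu/\|\eta^\nu\|\to\eta$, where $\eta\ne0$ and $x^2$ divides $\eta$.

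The polynomial $\omega^\nu$ divides
\[
g_i^\nu(x,\eta^\nu(x))=g_i^\nu(x,0)+b_i^\nu(x)\cdot\eta^\nu(x),
\]
where $b_i^\nu=\int_0^1\nabla_yg_i^\nu(x,s\eta^\nu(x))\,ds\to b_i$. Take $q_i\in\C[x]_{\ell_i-1}$, multiply by $q_i/\omega^\nu$, and integrate over a large circle. The left side contributes zero. So does the term $g_i^\nu(x,0)$, because $\deg\big(q_i\,g_i^\nu(x,0)\big)\le k-2$. Dividing by $\|\eta^\nu\|$ and passing to the limit, we obtain $\oint (q_ib_i\cdot\eta)/\omega\,dx=0$. As $\mu_g$ is onto,
\[
\oint\frac{x^u\eta_l(x)}{\omega(x)}\,dx=0\qquad(0\le u\le k-3,\quad 1\le l\le n-1).
\]
Some $\eta_l$ has degree $t$ with $2\le t\le k-1$. For $u=k-1-t$ its integral is nonzero, a contradiction.

Finally, the failure of (\ref{L}) forces $k\ge d_1+2$, so no collinear tuple belongs to $\cR$.
\end{proof}

\subsection{Distance formula}

We can now state our first main result.

\begin{theorem}\label{main1}
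Let $N>n\ge2$, $k\ge3$ and $1\le d_1\le\dots\le d_N$.
\begin{enumerate}
\item Suppose that $\C[\bx]_{d_i}\subseteq{\rm span}(B_i)$ for all $i$, that $k\le n(d_1-1)+2$, and that (\ref{L}) holds. Then for every analytic $f$,
\begin{equation}\label{new}
\inf_\cR\Phi=\dist(f,\Sigma_k)^2 .
\end{equation}
\item In the full polynomial setting, suppose that (\ref{L}) fails. Then for every $K\ge1$ there is a nonempty open set of inputs $f\in\cP$ with $\inf_\cR\Phi>K^2\dist(f,\Sigma_k)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{dense}, $\Omega_k\subseteq\Sigma_k\subseteq\overline{\Omega_k}$. Now use (\ref{old}).

(ii) Take $g$ from Proposition \ref{line} and $0<\varepsilon<\dist(g,\Omega_k)$. If $\|f-g\|<\varepsilon/(K+1)$, then $\dist(f,\Omega_k)>K\varepsilon/(K+1)>K\dist(f,\Sigma_k)$.
\end{proof}

\begin{corollary}\label{equal}
In the full polynomial setting with all degrees equal to $d\ge2$, identity (\ref{new}) holds for every input if and only if $k\le k_0$, with $k_0$ as in (\ref{k0}).
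\end{corollary}

\begin{proof}
We have $d+1\le k_0\le n(d-1)+1$. If $k\le d+1$, then $\cR=U$. If $k\ge d+2$, then (\ref{L}) reads $(N-n+1)(k-d-1)<(n-1)(d-1)$, which is equivalent to $k\le k_0$.
\end{proof}

\section{Zero-dimensional case}

In this section we treat Problem \ref{P2}. We work in the full polynomial setting with all degrees equal to $d$, and we assume $1\le k\le d^2/4$. We first bound the families of rank deficient tuples that can occur, and then show that the bound is reached in a plane.

A system is \emph{finite} if it has finitely many roots in $\PP^n$. This is a Zariski open condition. Let $\Sigma_k^0$ be the set of finite systems in $\Sigma_k$. Put
\[
\rho_a=ad-\frac{(a-1)(a-2)}2,\qquad\gamma_a=\frac{a(a+3)}2+3(n-2),\qquad c(a)=(N-1)\rho_a-\gamma_a .
\]
For $a\ge2$, the number $\gamma_a$ is the dimension of the family of plane curves of degree $a$ in $\PP^n$.

\subsection{Cayley--Bacharach tuples}

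For a set $Z$ of $m$ points in $\PP^n$ let $H$ be its Hilbert function, and let $h_j=H(j)-H(j-1)$. Then $\sum_jh_j=m$. We call $H(d)$ the \emph{rank} of $Z$, since for $Z\subset\C^n$ it is the rank of the Vandermonde matrix. Curves have pure dimension one and may be reducible. We use four published results.

\begin{itemize}
\item[(F1)] (Macaulay, see \cite[Theorem 4.2.10]{BH}.) If $h_j\le j$, then $h_{j+1}\le h_j$.
\item[(F2)] (\cite[Theorem 3.6]{BGM}.) Suppose that $h_j=h_{j+1}=e$ with $1\le e\le j$. Then the forms of degree at most $j$ vanishing on $Z$ generate a saturated, $j$-regular ideal. It defines a reduced scheme consisting of a curve of degree $e$ and possibly finitely many points.
\item[(F3)] (\cite{EH}.) For $e,r\ge2$, the Chow variety of curves of degree $e$ in $\PP^r$ has dimension $\max\{2e(r-1),\ e(e+3)/2+3(r-2)\}$.
\item[(F4)] (\cite[Theorem 2.1]{Ha}.) Over $\C$, a general plane section of a nonplanar curve of degree at least $3$ in $\PP^3$ is not collinear.
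\end{itemize}

\begin{definition}
A nonempty finite set $Z\subset\C^n$, or a tuple listing it, is {\bf special} if it has the following two properties.
\begin{itemize}
\item Every element of $\C[\bx]_d$ that vanishes at all but one of its points vanishes on $Z$. This is the Cayley--Bacharach property.
\item The forms of degree $d$ vanishing on $Z$ have finitely many common roots in $\PP^n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{curve}
Let $Z$ be special, with $m\le d^2/4$ points and rank $\rho$. Let $r=h_1$ be the dimension of its span. Then $r\ge2$, and there are integers $3\le a\le e<d/2$, depending only on $H$, such that:
\begin{enumerate}
\item $m-\rho\le\binom{a-1}2$;
\item $Z$ lies on a reduced curve of degree $e$ whose span has dimension $r$;
\item $\rho\ge\rho_a+(e-a)(d-e)+\sigma$, where $\sigma=0$ if $r=2$, and $\sigma=r+e-5$ if $r\ge3$.
\end{enumerate}
\end{lemma}

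\begin{proof}
Call $j$ a \emph{plateau} if $1\le h_j=h_{j+1}\le j$. At a plateau, let $C\supseteq Z$ be the scheme given by (F2). By regularity, its Hilbert function increases by $h_j$ from degree $j$ to degree $j+1$. So the ideals of $C$ and $Z$ agree up to degree $j+1$. Since $Z$ is special, every plateau satisfies $j\le d-2$.

By (F1) we always have $h_i\ge\min\{i+1,h_{i+1}\}$. If $i$ is not a plateau and $h_{i+1}>0$, then even $h_i\ge\min\{i+1,h_{i+1}+1\}$.

(i) If $h_d>d$, then $h_i\ge i+1$ for all $i\le d$, contrary to $m\le d^2/4$. Thus $h_d\le d$, and the sequence $h_d,h_{d+1},\dots$ decreases strictly until it reaches zero. Put $a=h_d+1$. Then $m-\rho=\sum_{i>d}h_i\le\binom{a-1}2$. The Cayley--Bacharach property gives $\rho<m$, so $h_{d+1}\ge1$ and $a\ge3$.

(ii) Let $j$ be the last plateau and let $e=h_j$. If there is none, put $j=-1$ and $e=\infty$. Descending induction gives
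\begin{equation}\label{hbound}
h_i\ge\min\{i+1,\ a+d-1-i\}\quad(j<i\le d),\qquad h_i\ge\min\{i+1,\ e\}\quad(0\le i\le j).
\end{equation}
Suppose that $e\ge e':=\lceil d/2\rceil$. Then $h_i\ge\min\{i+1,e',d+2-i\}$ for $0\le i\le d+1$, and so
\[
m\ge e'(d+2)-2\binom{e'}2=e'(d+3-e')>d^2/4 .
\]
This is impossible, so a plateau exists and $e<d/2$. From
\[
j\ge e=h_{j+1}\ge\min\{j+2,\ a+d-2-j\}
\]
and $j\le d-2$ we get $e\ge a$. Also $r\ge2$ by (\ref{hbound}).

Let $C$ be the scheme attached to $j$. If it had an isolated point, regularity would give a form of degree $j$ vanishing on all of $C$ except that point. By the Cayley--Bacharach property this form would vanish on $Z$, and hence on $C$, a contradiction. So $C$ is a reduced curve of degree $e$. Its ideal contains the same linear forms as that of $Z$.

(iii) By (\ref{hbound}),
\begin{equation}\label{terms}
h_i\ge e-(e-i-1)_+-(e-a-d+1+i)_+\qquad(0\le i\le d).
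\end{equation}
The right sides add up to
\[
e(d+1)-\binom e2-\binom{e-a+2}2=\rho_a+(e-a)(d-e).
\]
This settles the case $r=2$. Let $r\ge3$. Applying (F4) to a general projection of $C$ to $\PP^3$, we find a hyperplane section of $C$ consisting of $e$ points that are not collinear. The Hilbert function of these points is at least $3$ in degree one, and increases strictly until it reaches $e$. It is also a lower bound for the first difference of the Hilbert function of $C$, which equals $h_i$ for $i\le j$. Hence $h_i\ge i+2$ for $2\le i\le e-2$. Together with $h_1=r$, this improves the sum of (\ref{terms}) by at least $(e-3)+(r-2)=\sigma$.
\end{proof}

\begin{proposition}\label{count}
Let $m\le d^2/4$, and let $S$ be the constructible set of special $m$-tuples with a given Hilbert function. If $S\ne\emptyset$, then in the notation of Lemma \ref{curve},
\[
N\rho-\dim S\ge c(a)+(N-n)(\rho-\rho_a).
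\]
\end{proposition}

\begin{proof}
Fix a curve $C$, and let $S_C$ be the set of tuples of $S$ lying on $C$. Consider the pairs $(\bz,F)\in S_C\times\C[\bx]_d$ such that $F$ vanishes on $\bz$ but on no component of $C$. Since $\bz$ is special, the fibre over $\bz$ is a nonempty open subset of a linear space of codimension $\rho$. The fibre over $F$ is finite. Hence $\dim S_C\le\rho$.

By (F3), the curves in Lemma \ref{curve}(ii) form a family of dimension at most
\[
\chi=(r+1)(n-r)+\max\{2e(r-1),\ e(e+3)/2+3(r-2)\}.
\]
We claim that $\chi\le\gamma_e+(n-1)\sigma$. For $r=2$ this is an equality. For $r\ge3$, the coefficient of $n$ is $r+1$ on the left and $r+e-2\ge r+1$ on the right. So it suffices to take $n=r$. The second entry of the maximum is then $\gamma_e$. For the first entry,
\[
\gamma_e+(r-1)\sigma-2e(r-1)=\tfrac12\big((e-r)^2+(r-3)^2+5e-11\big)>0 .
\]
This proves the claim.

Next,
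\[
\gamma_e-\gamma_a=\tfrac12(e-a)(e+a+3)\le(e-a)(d-e),
\]
because $(e+a+3)/2\le e+1\le d-e$ when $a<e<d/2$. With Lemma \ref{curve}(iii) we obtain
\[
\dim S\le\rho+\chi\le\rho+\gamma_a+(n-1)(\rho-\rho_a),
\]
which is the assertion.
\end{proof}

\subsection{Plane complete intersections}

Let $\Omega_k^0\subseteq\Omega_k\cap\Sigma_k^0$ be the set of systems whose roots in $\PP^n$ are exactly the points of one tuple of $\cR$.

\begin{lemma}\label{generic}
The variety $\overline{\Omega_k}$ is irreducible of dimension at most $\Delta$, and $\Omega_k^0$ is dense in it.
\end{lemma}

\begin{proof}
We have $k\le\binom{d+1}2\le\dim\C[\bx]_{d-1}$. So $k$ general points impose independent conditions in degree $d-1$. Their ideal is then $d$-regular, and thus generated in degrees at most $d$. Since $N>n$, a general system vanishing at these points has no other root in $\PP^n$. The lemma follows, because the part of $\cI$ over $\cR$ is a vector bundle over an irreducible base, has dimension $\Delta$, and projects onto $\Omega_k$.
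\end{proof}

\begin{proposition}\label{plane}
Suppose that $c(a)\le(N-n)\min\{k,ad\}$ for some integer $a$ with $3\le a<d/2$. Then $\Sigma_k^0\not\subseteq\overline{\Omega_k}$.
\end{proposition}

\begin{proof}
Consider the sets $Z$ of $ad$ distinct points of $\C^n$ cut out on a plane curve $C$ of degree $a$ by a form $F$ of degree $d$. The forms of degree $d$ modulo the ideal of $C$ make up a space of dimension $\binom{d+2}2-\binom{d-a+2}2=\rho_a+1$. The ideal of $Z$ is generated by $F$ and the ideal of $C$. Hence $Z$ has rank $\rho_a<ad$, and it determines $C$ and the class of $F$ up to a scalar.

These sets are therefore parametrized by a smooth irreducible variety of dimension $\gamma_a+\rho_a$. The pairs $(g,Z)$ with $g\in\cP$ vanishing on $Z$ form a vector bundle over it, of total dimension $\dim\cP-c(a)$.

Let $t=(k-ad)_+$. Adjoin $t$ further points of $\C^n$, and impose the $Nt$ equations saying that $g$ vanishes at them. Restrict to the open set where $g$ is finite and all the points are distinct. The resulting variety is not empty. To see this, take $g_i=\prod_{s=0}^{d-1}(x_i-s)$ for $i\le n$ and $g_i=0$ for $i>n$. Its $d^n$ roots include
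\[
Z=\{0,\dots,a-1\}\times\{0,\dots,d-1\}\times\{0\}^{n-2}
\]
and at least $t$ other points.

Each component of this variety has dimension at least $\dim\cP-c(a)-(N-n)t\ge\Delta$, and the projection to $g$ has finite fibres. We obtain a constructible set $\mathcal F\subseteq\Sigma_k^0$ of dimension at least $\Delta$. The roots of each of its members impose dependent conditions on $\C[\bx]_d$, so $\mathcal F\cap\Omega_k^0=\emptyset$. If $\mathcal F$ were contained in $\overline{\Omega_k}$, then by Lemma \ref{generic} it would contain a nonempty Zariski open subset of $\overline{\Omega_k}$, and so would meet $\Omega_k^0$.
\end{proof}

\subsection{Distance formula}

The following is our second main result.

\begin{theorem}\label{main2}
Let $N>n\ge2$ and $1\le k\le d^2/4$, and let each $B_i$ be a basis of $\C[\bx]_d$. The identity
\[
\inf_\cR\Phi=\dist(f,\Sigma_k^0)^2
\]
holds for all $f\in\cP$ if and only if
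\begin{equation}\label{Q}
c(a)>(N-n)\min\{k,ad\}\qquad\text{for all integers }a\text{ with }3\le a<d/2 .
\end{equation}
If (\ref{Q}) fails, then for every $K\ge1$ we have $\inf_\cR\Phi>K^2\dist(f,\Sigma_k^0)^2$ on a nonempty open set of inputs.
\end{theorem}

\begin{proof}
If (\ref{Q}) fails, use Proposition \ref{plane} and argue as in Theorem \ref{main1}(ii).

Assume (\ref{Q}). Lemma \ref{generic} gives $\Omega_k\subseteq\overline{\Sigma_k^0}$. By (\ref{old}) it remains to prove $\Sigma_k^0\subseteq\overline{\Omega_k}$. We apply Lemma \ref{inc}(ii) to the open set $O$ of pairs $(g,\bz)\in\cI$ with $g$ finite.

Let $(g,\bz)\in O$ with $\bz\notin\cR$. Let $T\subseteq\{1,\dots,k\}$ be the union of the supports of all linear relations among the rows of $V_1(\bz)$, and let $m=|T|$. Each point of the subtuple $\bz_T$ occurs in a relation, so $\bz_T$ has the Cayley--Bacharach property. It is special because $g$ is finite. If its rank is $\rho$, then $k-\rank V_i(\bz)=m-\rho$ for all $i$.

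Fix $T$ and the Hilbert function of $\bz_T$. There are finitely many choices. With $S$ as in Proposition \ref{count}, the corresponding tuples $\bz$ have codimension at least $nm-\dim S$ in $U$. By Lemma \ref{inc}(i) and Proposition \ref{count}, the part of $O$ over them has dimension at most
\[
\Delta+N(m-\rho)-nm+\dim S\le\Delta+(N-n)(m-\rho+\rho_a)-c(a).
\]
By Lemma \ref{curve}(iii), $m-\rho+\rho_a\le m\le k$. By Lemma \ref{curve}(i), $m-\rho+\rho_a\le ad$. So (\ref{Q}) makes this dimension less than $\Delta$.
\end{proof}

\begin{corollary}\label{size}
Let $k\le d^2/4$. Condition (\ref{Q}) holds if $k\le2(n-1)d^2/N$. It fails if $k\ge2(n-1)d^2/N+4d$.
\end{corollary}

\begin{proof}
Put $u=2(n-1)d/N$ and regard $a$ as a real variable. The function $c$ increases on $[0,d/2]$, and
\[
\psi(a):=c(a)-(N-n)ad=\tfrac N2\big(ua-(a-1)(a-2)\big)-3a-3n+7 .
\]
For $3\le a\le u$ we have $\psi(a)\ge\frac N2(3a-2)-3a-3n+7\ge\frac72N-3n-2>0$.

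Let $k\le ud$, and let $a$ be an integer with $3\le a<d/2$, so that $d\ge7$. If $a\le u$, then $c(a)>(N-n)ad$. If $a>u\ge3$, then $c(a)\ge c(u)>(N-n)ud\ge(N-n)k$. If $u<3$, then $k\le3d-1$ and
\[
c(a)\ge c(3)=(N-1)(3d-1)-3(n+1)>(N-n)(3d-1).
\]
So (\ref{Q}) holds.

If $k\ge(u+4)d$, take $a=\lceil u\rceil+3$. Then $ad\le k\le d^2/4$ and $\psi(a)<0$, so (\ref{Q}) fails.
\end{proof}

We can now correct the formula for Problem \ref{P1} beyond $k_0$, by a single term that does not depend on $k$.

\begin{corollary}\label{corrected}
Let $\Sigma_\infty$ be the set of systems in $\cP$ with infinitely many roots in $\C^n$. If $k\le d^2/4$ and (\ref{Q}) holds, then for all $f\in\cP$,
\[
\dist(f,\Sigma_k)^2=\min\Big\{\inf_\cR\Phi,\ \dist(f,\Sigma_\infty)^2\Big\}.
\]
\end{corollary}

\begin{proof}
A system that is not finite vanishes on a projective curve. Projective transformations arbitrarily close to the identity make this curve meet $\C^n$. Hence $\Sigma_k^0\cup\Sigma_\infty\subseteq\Sigma_k\subseteq\Sigma_k^0\cup\overline{\Sigma_\infty}$, and Theorem \ref{main2} applies.
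\end{proof}

\section{Existence of the minimum}

The identities above hold whether or not the infimum is attained. For attainment we use the following result of Qi, Micha{\l}ek and Lim \cite[Corollary 4.1 and Theorem 4.2]{QML}. Let $X$ be a closed irreducible complex analytic variety in a finite dimensional Hermitian space, and let $Y\subset X$ be a subvariety of smaller dimension. Then almost every point has a unique nearest point in $X$, and this nearest point lies outside $Y$.

\begin{corollary}\label{exist}
In the full polynomial setting, assume the hypotheses of Theorem \ref{main1}(i). Then for almost every $f\in\cP$, the function $\Phi$ has a minimizer $\zeta\in\cR$ and Problem \ref{P1} has exactly one solution $p$. The coefficient vector of $p_i$ is $V_i^*(V_iV_i^*)^{-1}\mathbf f_i$, evaluated at $\zeta$. The same holds for Problem \ref{P2} if $k\le d^2/4$ and (\ref{Q}) is satisfied.
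\end{corollary}

\begin{proof}
The variety $X=\overline{\Omega_k}$ is irreducible, being the closure of the image of a vector bundle over $\cR$. By Proposition \ref{dense} it contains $\Sigma_k$. Let $Y$ be the closure of $X\setminus\Omega_k$, which has smaller dimension since $\Omega_k$ is constructible. For almost every $f$, the unique nearest point of $X$ lies in $\Omega_k$. It is thus the unique nearest point of $\Sigma_k$. It vanishes on some $\zeta\in\cR$, so it is given by the least norm correction at $\zeta$, and $\zeta$ minimizes $\Phi$. For Problem \ref{P2}, replace $\Omega_k$ and $\Sigma_k$ by $\Omega_k^0$ and $\Sigma_k^0$, and use Lemma \ref{generic} and Theorem \ref{main2}.
\end{proof}

\section{Comparison of the ranges}

The table lists, for a few formats, the number of roots up to which $\Phi$ gives the correct distance for every input.

\begin{center}
\begin{tabular}{|r|r|r|c|c|c|}
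\hline
$n$&$N$&$d$&From \cite{RSS}&Problem \ref{P1}&Problem \ref{P2}\\
\hline
2&3&40&41&60&at least 400\\
10&11&40&41&216&at least 400\\
2&20&40&41&43&277\\
3&40&100&101&106&1297\\
\hline
\end{tabular}
\end{center}

The fourth column is $d+1$, the range in which the rank condition is automatic. The fifth column is $k_0$, and the formula fails at $k_0+1$. The last column comes from Theorem \ref{main2}. In its first two rows, (\ref{Q}) holds for all $k\le d^2/4$. Its other two entries are exact: the first failures come from $c(7)=5000$ and $c(13)=48019$, respectively.

\end{document}
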